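\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\eps}{\epsilon}

\title{Learning Non-Discriminatory Predictors\\ with Fewer Examples than Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to one logarithmic factor, how many examples are needed to learn an accurate
predictor satisfying equalized odds when the protected attribute takes $k$ values and nothing is
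assumed about the sizes of the groups. Discrimination is measured by total variation distance from
conditional independence. At fixed tolerances, for a class of VC dimension $d\le k$, the answer is
$k^{2/3}d^{1/3}$. Non-discrimination can therefore be guaranteed when almost all groups are absent
from the training set, and with fewer examples than it takes to measure the discrimination of a
single predictor. Our lower bounds hold for every hypothesis class and for improper learners. We
also show that post hoc correction needs a number of examples linear in $k$, and give an algorithm
that attains the sublinear rate in polynomial time from an ordinary ERM oracle.
\end{abstract}

\section{Introduction}

A predictor that treats men and women alike, and treats racial groups alike, can still discriminate
against their intersections. Protecting all intersections of several attributes, or an attribute such
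as neighborhood, means protecting a very large number of groups. Most of these groups contribute a
handful of examples to a training set, and many contribute none. The usual way to enforce
non-discrimination is to estimate the error rates of every group and make them agree, which needs
data from every group. We ask whether that much data is necessary.

We consider supervised learning with features $X\in\cX$, a protected attribute
$A\in[k]=\{1,\dots,k\}$ and a target $Y\in\{0,1\}$. A randomized binary predictor $\hat Y$ is
described by $f(x,a)=\bP(\hat Y=1\mid X=x,A=a)$, and its loss is
$\cL(f)=\bP(\hat Y\neq Y)$. We use the criterion of Hardt, Price and Srebro~\cite{hardt}.

\begin{definition}[Equalized odds]\label{def:eo}
A predictor $\hat Y$ is non-discriminatory if $\hat Y$ and $A$ are conditionally independent given $Y$.
\end{definition}

Call a pair $c=(y,a)$ a \emph{cell}. Write $P_c=\bP(Y=y,A=a)$ for its probability and
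$\gamma_c(f)=\E[f\mid Y=y,A=a]$ for its true or false positive rate. Equalized odds says that
$\gamma_{ya}(f)$ does not depend on $a$.

\begin{definition}[Total discrimination]\label{def:gamma}
The total discrimination of $f$ is
\[
\Gamma(f)=\min_{t\in[0,1]^2}\ \sum_{y,a}P_{ya}\,\bigl|\gamma_{ya}(f)-t_y\bigr| .
\]
\end{definition}

This is the total variation distance from the law of $(\hat Y,A,Y)$ to the nearest law that has the
same $(A,Y)$ marginal and satisfies Definition~\ref{def:eo}. Up to a factor of two, it bounds the
subgroup violation of Kearns et al.~\cite{kearns} for all $2^k$ unions of groups at once. If
$\Gamma(f)\le\alpha$, then all but a $\sqrt\alpha$ fraction of the population belongs to cells whose
rate is within $\sqrt\alpha$ of the common rate.

Woodworth, Gunasekar, Ohannessian and Srebro~\cite{woodworth} posed the problem of learning a
non-discriminatory predictor from a finite sample, and studied it for two groups. They control the
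largest gap between two groups. This protects even a tiny group, but it forces the sample size to
grow like $1/\min_cP_c$, which is at least $2k$ and can be arbitrarily large.
Definition~\ref{def:gamma} allows a guarantee for every distribution. For a hypothesis class $\cH$,
let $n_\cH(k,\alpha,\eps)$ be the least $n\ge1$ for which some learner, given $n$ i.i.d.\ examples
from any distribution, returns with probability at least $3/4$ a predictor $f$ such that
\begin{equation}\label{eq:goal}
\Gamma(f)\le\alpha,\qquad\text{and}\qquad
\cL(f)\le\cL(h^*)+\eps\quad\text{for every non-discriminatory }h^*\in\cH .
\end{equation}
The predictor $f$ may be randomized, may use $A$, and need not belong to $\cH$. Our main result
determines this quantity in all four parameters.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,d_0>0$ such that the following holds. For every class
$\cH\subseteq\{0,1\}^\cX$ of VC dimension $d\ge d_0$, every $k\ge2$ and all $\alpha,\eps\in(0,c]$,
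\[
cR\ \le\ n_\cH(k,\alpha,\eps)\ \le\ CR\log R,\qquad\text{where}\qquad
R=\frac{d}{\eps^2}+\frac{d}{\alpha\eps}+\frac{\sqrt{k\bar d}}{\alpha^2}
+\frac{k^{2/3}\bar d^{1/3}}{\alpha^{4/3}}
\]
and $\bar d=\min(d,k)$. The upper bound holds for all $d\ge1$, and also for classes of functions of $(x,a)$.
\end{theorem}

When $k\gg d/\alpha^4$ and $\eps\ge\alpha$, the last term dominates and is much smaller than $k$.
With groups of equal size, almost every person then belongs to a group that never appears in the
training set. By contrast, estimating $\Gamma(f)$ for one given $f$, even to a small constant
accuracy, takes $\Omega(k/\log k)$ examples (Section~\ref{sec:posthoc}).

The theorem also settles when a central finding of \cite{woodworth} persists, namely that the
sample cost of non-discrimination does not depend on the hypothesis class. For $k\le d$, the
coefficient of $1/\alpha^2$ is indeed free of $d$, but small groups add a term $d/(\alpha\eps)$.
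For $k>d$ the coefficient is $\sqrt{kd}$, and no correction step can remove its dependence on $d$.

The learning guarantees that we know of are at least linear in $k$ for the task \eqref{eq:goal}.
Those of \cite{woodworth,agarwal,donini,cotter} estimate each constraint separately. Those for
subgroup fairness \cite{kearns} scale with the VC dimension or log-cardinality of the family of
subgroups, which is $k$ for the family of all unions. Guarantees for the related goals of
multicalibration and multi-group learning \cite{hkrr,collina,okoroafor} scale in the same way.

The closest sublinear results concern \emph{testing}. Lum et al.~\cite{lum} remove the bias from
estimates of the variance of performance across groups. Monteiro Paes et al.~\cite{paes} test a
fixed predictor for disparities with a sample size that grows as the square root of the number of
groups. The exponent $2/3$ originates in testing closeness of distributions \cite{batu,chan}, and
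the last two terms of $R$ are the rate that Diakonikolas et al.~\cite{dgkpp} found for that problem
at failure probability $e^{-\bar d}$. We borrow collision statistics and decoy elements from this
literature. Lower bounds for testing do not transfer to learning, since a learner may average, repair
or discard the hypotheses it is offered. Nor does a test say how to search a class efficiently.

In Section~\ref{sec:posthoc} we show why group-by-group methods cannot be optimal.
Section~\ref{sec:detect} introduces a statistic that detects discrimination without estimating the
rate of any group, and bounds it uniformly over a class. Section~\ref{sec:learn} turns it into a
learning procedure and gives the matching lower bounds. The resulting optimization problem is not
convex, but in Section~\ref{sec:oracle} we show that any stationary point over mixtures of
hypotheses is good enough. This gives an efficient algorithm, which also competes with
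non-discriminatory mixtures.

Throughout, $C$ and $c$ denote absolute constants that may change from line to line,
$z_+=\max(z,0)$, and classes satisfy the usual measurability conditions.

\section{Sub-optimality of Group-by-Group Correction}\label{sec:posthoc}

The direct approach is to estimate $\Gamma$ and constrain the estimate. Suppose that $Y$ is
constant, $\hat Y$ is a fair coin, and $A$ has law $p$ or $q$ according to the value of $\hat Y$.
Then $\|p-q\|_1/8\le\Gamma\le\|p-q\|_1/4$. Valiant and Valiant~\cite{vv} show that, for any constants
$0<a<b<1/2$, distinguishing $\|p-q\|_1<a$ from $\|p-q\|_1>b$ takes $\Omega(k/\log k)$ examples. So no
estimate of $\Gamma$ is accurate at the sublinear sample sizes of Theorem~\ref{thm:main}.

The other standard approach is the post hoc correction of \cite{hardt}. It returns a predictor
\emph{derived} from a given $f$, that is, one of the form
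\begin{equation}\label{eq:derived}
f_{p,q}(x,a)=p_a\,(1-f(x,a))+q_a\,f(x,a),\qquad p,q\in[0,1]^k .
\end{equation}
Woodworth et al.\ showed that this can lose accuracy on the population. With many groups it also
wastes data.

\begin{proposition}\label{prop:posthoc}
Let $k$ be at least a large constant and let $\alpha,\eps\le c$. There are a class with one
hypothesis and a family of distributions with $k$ equal groups, sharing a Bayes optimal classifier,
on which any learner that returns a predictor derived from this classifier needs $ck/\alpha^2$
examples to achieve \eqref{eq:goal} with probability $3/4$.
\end{proposition}

The proof is in Appendix~\ref{app:variants}. The Bayes optimal classifier has a small bias of unknown
sign in each group, and correcting it requires learning the signs. The one hypothesis in the class
uses a second feature whose bias cancels the first. To use that hypothesis, a learner only has to
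check that the cancellation takes place.

\section{Detecting Discrimination from Collisions}\label{sec:detect}

If a predictor favors a cell, then two members of that cell tend to be favored together. This
correlation is positive whatever the direction of the bias, so evidence can be added across cells.

We work with pairs $F=(f,t)$, where $t\in[0,1]^2$ is a guess for the common rates. Put
$\Delta_{ya}(F)=\gamma_{ya}(f)-t_y$, ignoring cells of probability zero. Let
$(x_i,a_i,y_i)_{i\le n}$ be an i.i.d.\ sample with $n\ge3$. Let $N_c$ be the number of examples in
cell $c$, and let $r_i(F)=f(x_i,a_i)-t_{y_i}$. The \emph{collision statistic} is the symmetric
bilinear form
\begin{equation}\label{eq:Z}
Z(F,G)=\sum_{c:\,N_c\ge2}\ \frac1{N_c-1}\sum_{\substack{i\ne j\\ i,j\text{ in cell }c}}r_i(F)\,r_j(G).
\end{equation}
Omitting the terms $i=j$ removes the contribution of sampling noise, as in jackknife instrumental
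variables estimation \cite{jive}. Conditioning on the cells of the examples gives
\[
\E\,Z(F,G)=V(F,G):=\sum_cw_c\,\Delta_c(F)\Delta_c(G),\qquad w_c=\E\bigl[N_c\mathbf 1(N_c\ge2)\bigr].
\]
We abbreviate $Z(F)=Z(F,F)$ and $V(F)=V(F,F)$. Every cell contributes to $V$, whether or not it is
observed, and so $V$ controls discrimination on the whole population.

\begin{lemma}\label{lem:V}
For every $F=(f,t)$ and every $\eps>0$,
\[
\Gamma(f)^2\le\frac{3(n+k)}{n^2}\,V(F)\qquad\text{and}\qquad
\Gamma_\eps(F):=\sum_cP_c\bigl(|\Delta_c(F)|-\eps\bigr)_+\le\frac{2k}{n}+\frac{V(F)}{n\eps}.
\]
\end{lemma}

Let $\cH$ have VC dimension at most $d$, where $d\ge1$, and let $\delta\in(0,1/2)$. Set
\[
\ell=\log(nk/\delta),\qquad s=d\ell,\qquad \zeta=s+\sqrt{s\min(k,n)} .
\]
If $f^*$ is non-discriminatory, we write $F^*$ for $f^*$ paired with its common rates, so that
$\Delta_c(F^*)=0$ for all $c$.

\begin{lemma}\label{lem:uniform}
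There is an absolute constant $C_1$ such that, with probability at least $1-\delta$,
\[
V(F)\le24\,Z(F)+C_1\zeta\qquad\text{for all }F\in\cH\times[0,1]^2 .
\]
Also, any fixed non-discriminatory $h^*$ satisfies $Z(F^*)\le C_1\zeta$ with probability at least $1-\delta$.
\end{lemma}

The gain comes from the square root in $\zeta$. A plug-in statistic would have noise of order
$\min(k,n)$. Both lemmas are proved in Appendix~\ref{app:detect}.

\section{Learning Optimal Non-discriminatory Predictors}\label{sec:learn}

\subsection{A two step procedure}

We keep the architecture of \cite{woodworth}, constrained training followed by a correction on
fresh data, and use two independent samples of size $n$.

\paragraph{Step 1: Training under a collision constraint.}
With $\hat\cL$ the empirical loss on the first sample, compute
\begin{equation}\label{eq:step1}
\hat F=(\hat f,\hat t)\in\operatorname*{arg\,min}_{(h,t)\in\cH\times[0,1]^2}\ \hat\cL(h)
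\qquad\text{s.t.}\quad Z\bigl((h,t)\bigr)\le C_1\zeta .
\end{equation}
If no pair is feasible, take $\hat f=0$ and $\hat t=0$. If $d\le k$ or $\alpha\ge\eps$, return $\hat f$.

\paragraph{Step 2: Correction, when groups are few.}
Otherwise, use the second sample to form the empirical means $\hat P_c$ and $\hat J_c$ of $P_c$ and
$J_c=P_c\gamma_c(\hat f)$. Return the derived predictor $\hat f_{p,q}$ of least empirical loss on that
sample, subject to
\begin{equation}\label{eq:step2}
\sum_{y,a}\bigl|(p_a-t_y)\hat P_{ya}+(q_a-p_a)\hat J_{ya}\bigr|\le\alpha/2
\qquad\text{for some }t\in[0,1]^2 .
\end{equation}
This is a linear program of size $O(k)$.

\subsection{Statistical guarantees}

Exact correction can be expensive, because one small, badly predicted group forces every other group
down to its level. The next lemma shows that deviations up to $\eps$ can be removed cheaply, leaving
only the excess $\Gamma_\eps$. Its proof is in Appendix~\ref{app:repair}.

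\begin{lemma}\label{lem:repair}
For every $F=(f,t)$ and $\eps>0$, some predictor $\tilde f$ derived from $f$ satisfies
\[
\Gamma(\tilde f)\le\Gamma_\eps(F)\qquad\text{and}\qquad \cL(\tilde f)\le\cL(f)+2\eps+2\Gamma_\eps(F).
\]
Consequently, suppose that $\alpha\le\eps$, $\Gamma_\eps(\hat F)\le\alpha/4$ and
$n\ge C(k+\log(1/\delta))/\alpha^2$. Then with probability at least $1-\delta$, Step 2 returns a
predictor with total discrimination at most $\alpha$ and loss at most $\cL(\hat f)+3\eps$.
\end{lemma}

\begin{theorem}\label{thm:upper}
If $n\ge C_2R\ell$ for a large absolute constant $C_2$, then with probability at least $1-4\delta$ the
procedure returns $f$ with $\Gamma(f)\le\alpha$ and $\cL(f)\le\cL(h^*)+6\eps$ for every
non-discriminatory $h^*\in\cH$.
\end{theorem}

\begin{proof}
If $\cH$ has non-discriminatory members, fix one whose loss is within $\eps$ of their infimum. By
Lemma~\ref{lem:uniform} it is feasible in \eqref{eq:step1}. The VC inequality gives
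$|\hat\cL-\cL|\le C\sqrt{s/n}\le\eps$ on $\cH$, so $\cL(\hat f)$ exceeds the infimum by at most $3\eps$.
Whether or not such members exist, Lemma~\ref{lem:uniform} gives $V(\hat F)\le25C_1\zeta$.
Since $n\ge s$, Lemma~\ref{lem:V} yields
\[
\Gamma(\hat f)^2\le C\,\frac{s+\sqrt{ks}}{n}\quad\text{if }n\ge k,\qquad\qquad
\Gamma(\hat f)^2\le C\,\frac{k\sqrt s}{n^{3/2}}\quad\text{if }n<k .
\]
If $d\le k$, the last two terms of $R$ make both bounds at most $\alpha^2$. If $d>k$, then $n\ge k$ and
$\zeta\le2s$. In that case the term $d/\eps^2$ gives $\Gamma(\hat f)\le\eps$, which suffices when
$\alpha\ge\eps$. When $\alpha<\eps$, the term $d/(\alpha\eps)$ and Lemma~\ref{lem:V} give
$\Gamma_\eps(\hat F)\le Cs/(n\eps)\le\alpha/4$. As $R\ge k/\alpha^2$, Lemma~\ref{lem:repair} applies.
\end{proof}

Rescaling $\eps$, fixing $\delta=1/16$ and using $R\ge k^{2/3}$ proves the upper bound in Theorem~\ref{thm:main}.

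The comparator need not be exactly non-discriminatory when no cell is much larger than average.
Suppose that $d\le k$, $n\ge C_2R\ell$, and $P_c\le B/k$ for all $c$, where $B\ge1$. Raise the
threshold in \eqref{eq:step1} to a small constant times $\alpha^2n^2/(n+k)$. Lemmas~\ref{lem:V}
and~\ref{lem:uniform} still give $\Gamma(\hat f)\le\alpha$. By \eqref{eq:w} below,
$w_c\le2BP_cn^2/(n+k)$. Hence, by \eqref{eq:fixed} and Markov's inequality, any fixed pair with
$\sum_cP_c\Delta_c^2\le c\alpha^2/B$ is feasible with probability at least $0.95-\delta$.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Under the conditions of Theorem~\ref{thm:main}, $n_\cH(k,\alpha,\eps)\ge cR$.
\end{theorem}

The term $d/(\alpha\eps)$ comes from a minority of mass about $\alpha/\eps$. Such a group is just large
enough that its rates must match those of the majority to within $O(\eps)$. Every error in learning
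the minority is then passed on to everyone.

For the last two terms, it would not do to offer many hypotheses with independent biases, because
their average would be nearly non-discriminatory. Instead we give the learner one informative
feature, whose bias has a random sign in each group. The other features say nothing about $Y$, but
one hidden combination of them has exactly the opposite bias. An accurate predictor must use the
informative feature. To be non-discriminatory it must then know either the signs or the hidden
combination. The signs cost $k/\alpha^2$ examples. The combination is visible only in collisions, and
unbiased decoy groups produce collisions that hide the useful ones. Appendix~\ref{app:lower} gives the proof.

\section{Tractable Learning with an ERM Oracle}\label{sec:oracle}

Problem \eqref{eq:step1} contains agnostic learning, so, as in \cite{woodworth}, we cannot expect to
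solve it for general classes. Following \cite{agarwal}, we assume an \emph{ERM oracle}, which given
real weights $v_i$ returns $h\in\cH$ minimizing $\sum_iv_ih(x_i,a_i)$. The Lagrangian method of
\cite{agarwal} does not apply, because $Z$ is an indefinite quadratic form.

We pass to the set $\cF=\conv(\cH)\times[0,1]^2$ of mixtures. This also strengthens the goal, since a
class may contain accurate non-discriminatory mixtures even if it has no such member. Let
\[
\zeta_\mix=s+\min\bigl(\sqrt{sn},\,k\ell\bigr),\qquad
R_\mix=\frac d{\eps^2}+\frac d{\alpha\eps}
+\min\Bigl(\frac k{\alpha^2},\ \frac d{\alpha^4}+\frac{k^{2/3}d^{1/3}}{\alpha^{4/3}}\Bigr).
\]
We have $R_\mix\le2R$ when $k\le d$, and also throughout the sublinear regime $k\ge d/\alpha^4$.

\begin{theorem}\label{thm:oracle}
There is a learner that uses $O(R_\mix\log(R_\mix/\delta))$ examples, runs in time polynomial in that
number given an ERM oracle, and with probability at least $1-\delta$ achieves \eqref{eq:goal} with
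$\conv(\cH)$ in place of $\cH$. Conversely, if $\alpha,\eps\le c$ and $d\ge C\log(1/\alpha)$, then for some
class of VC dimension at most $d$, every learner needs $cR_\mix/\log(1/\alpha)$ examples to achieve this
goal with probability $3/4$.
\end{theorem}

For decision stumps, for example, the oracle takes polynomial time, and so does the whole algorithm.
The key point is that stationarity can replace global optimality. The following lemma is proved in
Appendix~\ref{app:mix}.

\begin{lemma}\label{lem:mix}
There is an absolute constant $C_3\ge1$ such that, with probability at least $1-\delta$, for all
$F\in\cF$ and all non-discriminatory $f^*\in\conv(\cH)$,
\[
V(F)\le4Z(F)+C_3\zeta_\mix\qquad\text{and}\qquad Z(F,F^*)\le\tfrac12Z(F)+C_3\zeta_\mix .
\]
The first inequality holds whether or not such an $f^*$ exists.
\end{lemma}

For each $\lambda\in\{0,\eps,2\eps,\dots,\lceil1/\eps\rceil\eps\}$, the algorithm considers
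\[
\Phi_\lambda(F)=\frac{Z(F)}n+\frac{(\hat\cL(f)-\lambda)_+^2}{\eps^2}
\]
and finds $F_\lambda\in\cF$ with $\langle\nabla\Phi_\lambda(F_\lambda),F_\lambda-G\rangle\le1/n$ for all $G\in\cF$.
Among the $F_\lambda$ with $Z(F_\lambda)\le3C_3\zeta_\mix$, it lets $\hat F$ be one of least empirical loss,
and it takes $\hat F=0$ if there is none. It then applies Step 2 if $\alpha<\eps$ and the minimum in
$R_\mix$ is $k/\alpha^2$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:oracle}]
\emph{Running time.} We use the Frank--Wolfe method for non-convex objectives \cite{lacoste}.
Minimizing $\langle\nabla\Phi_\lambda(F),G\rangle$ over $G\in\cF$ takes one oracle call and a choice of a
corner of $[0,1]^2$. Let $B=5/\eps^2$. Since $|Z(G-F)|\le4n$, for $\eta\in[0,1]$ we have
\[
\Phi_\lambda(F+\eta(G-F))\le\Phi_\lambda(F)-\eta\langle\nabla\Phi_\lambda(F),F-G\rangle+B\eta^2 .
\]
Until the stopping condition holds, a step with $\eta=1/(2Bn)$ decreases $\Phi_\lambda$ by at least
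$1/(4Bn^2)$. The range of $\Phi_\lambda$ has length at most $B$, so there are at most $4B^2n^2$ steps.

\emph{Loss.} Let $f^*\in\conv(\cH)$ be non-discriminatory, take
$\lambda\in[\hat\cL(f^*),\hat\cL(f^*)+\eps]$, and write $F=(f,t)$ for $F_\lambda$. The stopping condition at
$G=F^*$ gives
\[
\frac2n\bigl(Z(F)-Z(F,F^*)\bigr)+\frac2{\eps^2}\bigl(\hat\cL(f)-\lambda\bigr)_+^2\le\frac1n .
\]
Dropping the second term and using Lemma~\ref{lem:mix} gives $Z(F)\le2C_3\zeta_\mix+1\le3C_3\zeta_\mix$.
The first term is at least $-4$, so $\hat\cL(f)\le\lambda+2\eps$. Hence
$\hat\cL(\hat f)\le\hat\cL(f^*)+3\eps$. The loss is affine in $f$, so the bound $|\hat\cL-\cL|\le\eps$
extends from $\cH$ to $\conv(\cH)$.

\emph{Discrimination.} Lemma~\ref{lem:mix} gives $V(\hat F)\le13C_3\zeta_\mix$. Let $n\ge CR_\mix\ell$.
If the minimum in $R_\mix$ is its second argument, then $\zeta_\mix\le2\sqrt{sn}$ and Lemma~\ref{lem:V} give
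\[
\Gamma(\hat f)^2\le C\bigl(\sqrt{s/n}+k\sqrt s/n^{3/2}\bigr)\le\alpha^2 .
\]
Otherwise $n\ge k$, and we use $\zeta_\mix\le(k+d)\ell$. If $\alpha\ge\eps$, then
$\Gamma(\hat f)^2\le C(k+d)\ell/n\le\alpha^2$. If $\alpha<\eps$, then
$\Gamma_\eps(\hat F)\le C(k+d)\ell/(n\eps)\le\alpha/4$, and Lemma~\ref{lem:repair} applies.
Rescaling $\eps$ and $\delta$ finishes the proof.
\end{proof}

The converse is proved in Appendix~\ref{app:variants}.

\section{Conclusion}

Equalized odds can be learned without estimating the rates of individual groups. For total
discrimination, we found the sample complexity of every VC class up to a logarithmic factor, and
showed that the sublinear rate needs no computational power beyond ordinary risk minimization.

The guarantee is an average over the population, and it does not protect a particular group of
negligible mass. Two gaps remain. We have not removed the logarithmic factor. For $d<k<d/\alpha^4$,
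our efficient algorithm is nearly optimal for competing with mixtures, but we do not know whether an
ERM oracle suffices to reach the smaller rate $R$ for competing with $\cH$ itself. It would also be
valuable to obtain the corresponding rates for targets with many values.

\appendix

\section{Deferred Proofs from Section~\ref{sec:detect}}\label{app:detect}

Besides the inequalities of Hoeffding, Chernoff and McDiarmid, we use the following facts.
\begin{enumerate}
\item[(F1)] (Hanson--Wright \cite{rv}.) If $\xi$ has independent centered coordinates in $[-1,1]$ and $M$ is a fixed
matrix, then $|\xi^TM\xi-\E\,\xi^TM\xi|\le C(\|M\|_F\sqrt u+\|M\|_{\mathrm{op}}u)$ with probability at
least $1-2e^{-u}$.
\item[(F2)] (Negative association \cite{dr}.) For multinomial counts $N_c$ and nonnegative nonincreasing functions
$g_c$, $\E\prod_cg_c(N_c)\le\prod_c\E\,g_c(N_c)$.
\item[(F3)] (Packing \cite{haussler}.) There is $\cH_0\subseteq\cH$ with $\log|\cH_0|\le Cd\log n$ such that every
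$h\in\cH$ has some $h_0\in\cH_0$ with $\bP(h\ne h_0)\le1/n$.
\item[(F4)] (Relative VC inequality \cite{bbl}, applied to the sets $\{h\ne h'\}$.) With probability at least
$1-\delta/8$, all $h,h'\in\cH$ disagree on at most $2n\bP(h\ne h')+Cs$ examples.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:V}}
We have $w_c=nP_c\bigl(1-(1-P_c)^{n-1}\bigr)$. Since $1-nP\le(1-P)^{n-1}\le1/(1+(n-1)P)$,
\begin{equation}\label{eq:w}
\frac{n(n-1)P_c^2}{1+nP_c}\ \le\ w_c\ \le\ nP_c\min(1,nP_c).
\end{equation}
By Cauchy--Schwarz,
\[
\Gamma(f)^2\le\Bigl(\sum_cP_c|\Delta_c|\Bigr)^2\le V(F)\sum_c\frac{P_c^2}{w_c}
\le V(F)\,\frac{2k+n}{n(n-1)}\le\frac{3(n+k)}{n^2}\,V(F).
\]
For the second claim, the cells with $nP_c<1$ contribute at most $2k/n$. The others have
$w_c\ge nP_c/3$, and $(|\Delta_c|-\eps)_+\le\Delta_c^2/(4\eps)$. \qed

\subsection{Proof of Lemma~\ref{lem:uniform}}

\paragraph{One pair, given the cells.}
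Fix $F$ and condition on the cells $c_1,\dots,c_n$ of the examples. Write $r=\mu+\xi$, where
$\mu_i=\Delta_{c_i}(F)$ and $\xi_i=f(x_i,a_i)-\gamma_{c_i}(f)$. The $\xi_i$ are independent and
centered, and each lies in an interval of length one. We have $Z(F)=r^TMr$, where
$M_{ij}=1/(N_c-1)$ if $i\ne j$ both lie in cell $c$, and $M_{ij}=0$ otherwise. The matrix $M$ is
symmetric and nonnegative, with zero diagonal and row sums $0$ or $1$. Therefore
\[
\|M\|_{\mathrm{op}}\le1,\qquad \|M\|_F^2=\sum_{c:\,N_c\ge2}\frac{N_c}{N_c-1}\le4\min(k,n),\qquad
\mu^TM\mu=\|M\mu\|_2^2=\hat V(F),
\]
where $\hat V(F)=\sum_cN_c\mathbf 1(N_c\ge2)\Delta_c(F)^2$. Hoeffding's inequality gives
$|2\xi^TM\mu|\le(2u\hat V)^{1/2}\le\hat V/2+u$ with probability at least $1-2e^{-u}$. Together with (F1),
with probability at least $1-4e^{-u}$,
\begin{equation}\label{eq:fixed}
|Z(F)-\hat V(F)|\le\tfrac12\hat V(F)+C\bigl(\sqrt{u\min(k,n)}+u\bigr).
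\end{equation}
Since $\hat V(F^*)=0$, this proves the second claim of the lemma.

\paragraph{From observed cells to all cells.}
Let $\theta\in[0,1]$, $\nu=nP_c$ and $W=N_c\mathbf 1(N_c\ge2)$. We claim that
$\E e^{-\theta W}\le e^{-\theta w_c/12}$. We use $1-e^{-\theta}\ge\theta/2$. If $\nu\ge4$, then
$W\ge N_c-1$ gives
\[
\E e^{-\theta W}\le e^{\theta-\nu\theta/2}\le e^{-\nu\theta/4}\le e^{-\theta w_c/4}.
\]
If $\nu<4$, then $\E[N_c\mid N_c\ge2]\le2+\nu\le6$, as one sees by conditioning on the time of the second
example in the cell. So $\bP(N_c\ge2)\ge w_c/6$, and
$\E e^{-\theta W}\le1-\frac\theta2\bP(N_c\ge2)\le e^{-\theta w_c/12}$.

Taking $\theta=\Delta_c^2$ in each cell and applying (F2) gives $\E e^{-\hat V(F)}\le e^{-V(F)/12}$. Thus
$\hat V(F)\ge V(F)/12-u$ with probability at least $1-e^{-u}$. With \eqref{eq:fixed}, we obtain with
probability at least $1-5e^{-u}$
\begin{equation}\label{eq:onepair}
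V(F)\le24Z(F)+C\bigl(\sqrt{u\min(k,n)}+u\bigr).
\end{equation}

\paragraph{All pairs.}
Let $\cF_0=\cH_0\times\{0,\frac1n,\dots,1\}^2$, so that $\log|\cF_0|\le Cs$. On the event in (F4), every
$F\in\cH\times[0,1]^2$ has a neighbor $F_0\in\cF_0$ with
\begin{equation}\label{eq:net}
\|r(F)-r(F_0)\|_1\le Cs,\qquad \sum_cP_c\,|\Delta_c(F)-\Delta_c(F_0)|\le2/n .
\end{equation}
Every pair $G$ has $\|Mr(G)\|_\infty\le1$ and $|\Delta_c(G)|\le1$, and $w_c\le nP_c$. So replacing either
argument by its neighbor changes $Z(\cdot,\cdot)$ by at most $Cs$, and $V(\cdot,\cdot)$ by at most $2$.
Apply \eqref{eq:onepair} with $u=Cs$ to each member of $\cF_0$ and take a union bound. \qed

\section{Deferred Proofs from Section~\ref{sec:learn}}

\subsection{Proof of Lemma~\ref{lem:repair}}\label{app:repair}

Changing the rate of each cell $c$ by $e_c$ changes the loss by at most $\sum_cP_c|e_c|$. We use no
other property of the loss, so by symmetry we may assume $t_0\le t_1$. If $t_1-t_0\le2\eps$, take the
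constant predictor $(t_0+t_1)/2$. It is non-discriminatory, and it moves the rate of cell $c$ by at most
$\eps+|\Delta_c|\le2\eps+(|\Delta_c|-\eps)_+$.

Otherwise let $t_0'=t_0+\eps<t_1'=t_1-\eps$. Fix a group $a$, put $u_y=\gamma_{ya}(f)$, and let
\[
v_0=\max(u_0,t_0'),\qquad v_1=\min(u_1,t_1').
\]
Then $|v_y-t_y'|\le(|\Delta_{ya}|-\eps)_+$ for both $y$. If $v_0\le v_1$, then
$u_0\le v_0\le v_1\le u_1$. Any subinterval of $[u_0,u_1]$ is its image under a contraction towards one of
its points. So a mixture of $f$ with a constant has rates $(v_0,v_1)$ in this group. If $v_0>v_1$, then
the intervals $[t_0',v_0]$ and $[v_1,t_1']$ meet, and we predict a constant in their intersection.

In both cases the new rate of the cell $c=(y,a)$ is within $(|\Delta_c|-\eps)_+$ of $t'_y$. Hence it is
within $2\eps+2(|\Delta_c|-\eps)_+$ of the old rate. Summing over cells proves the first claim.

For the second, let $\eta=\sum_c(|\hat P_c-P_c|+|\hat J_c-J_c|)$. Then
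$\E\eta\le2\sum_c\sqrt{P_c/n}\le2\sqrt{2k/n}$, and one example changes $\eta$ by at most $4/n$. By
McDiarmid's inequality, $\eta\le\alpha/4$ with probability at least $1-\delta$. For all $p,q,t$, the left
side of \eqref{eq:step2} is within $\eta$ of $\sum_{y,a}P_{ya}|\gamma_{ya}(\hat f_{p,q})-t_y|$. The empirical
loss of $\hat f_{p,q}$ is within $\eta$ of its loss, since the loss is linear in the $P_c$ and $J_c$ with
coefficients in $[-1,1]$. So $\tilde f$ is feasible. The output has total discrimination at most
$\alpha/2+\eta\le\alpha$, and loss at most $\cL(\hat f)+2\eps+\alpha/2+2\eta\le\cL(\hat f)+3\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Here labels and hypotheses take values in $\{\pm1\}$ and predictors take values in $[-1,1]$, so that
$\cL(f)=(1-\E fY)/2$. In every instance $Y$ is uniform within each group. Write
\[
P_a=\bP(A=a),\qquad m_{ya}=\E[f\mid y,a],\qquad g_a=\tfrac12(m_{+a}-m_{-a}),
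\]
so that $\E fY=\sum_aP_ag_a$. If $\Gamma(f)\le\alpha$, there are $t_+,t_-$ with
$\sum_{y,a}\frac12P_a|m_{ya}-t_y|\le2\alpha$. With $g=(t_+-t_-)/2$, this implies
\begin{equation}\label{eq:fair}
\sum_aP_a|g_a-g|\le2\alpha,\qquad\sum_aP_a|m_{+a}-t_+|\le4\alpha .
\end{equation}

Given $D\le\lfloor d/2\rfloor-1$, choose $2D+2$ points shattered by $\cH$, and name them $(j,b)$ with
$0\le j\le D$ and $b=\pm1$. For every $\sigma\in\{\pm1\}^D$, with $\sigma_0=1$, some $h_\sigma\in\cH$
satisfies $h_\sigma(j,b)=\sigma_jb$. For a predictor $f$, define
\[
\phi_{aj}=\tfrac12\bigl(f((j,+1),a)-f((j,-1),a)\bigr)\in[-1,1],\qquad
v_a=\frac1D\sum_{j=1}^D\sigma_j\phi_{aj}.
\]
We draw $\sigma$ uniformly. We use $\KL\le\chi^2$, and the following consequence of data processing: for
laws $\bP,\bP'$ and an event $E$,
\begin{equation}\label{eq:fano}
\bP(E)\le\frac{\KL(\bP\|\bP')+1}{\log(1/\bP'(E))}.
\end{equation}
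Fix a learner that achieves \eqref{eq:goal} with probability $3/4$ from $n$ examples. It suffices to
bound $n$ below by a constant multiple of each term of $R$.

\paragraph{The term $d/\eps^2$.}
Take $D=\lfloor d/2\rfloor-1$ and put all mass on group $2$. Let $j$ be uniform on $[D]$ and independent
of $y$, and let $\E[b\mid y,j]=\theta\sigma_jy$ with $\theta=4\eps$. Then $\E h_\sigma Y=\theta$ and
$g_2=\theta v_2$, so success implies $v_2\ge1/2$. Compare with the experiment in which $b$ is an
independent fair coin. There $f$ is independent of $\sigma$, so $v_2\ge1/2$ has probability at most
$e^{-D/8}$. The divergence between the experiments is at most $n\theta^2$. By \eqref{eq:fano},
$3/4\le8(n\theta^2+1)/D$, which gives $n\ge cd/\eps^2$ for $d\ge d_0$.

\paragraph{The term $d/(\alpha\eps)$.}
We may assume $\alpha\le\eps$. Keep group $2$ as above, but with $\theta=12\eps$ and mass
$p=\alpha/(2\eps)$. Give the remaining mass to group $1$, in which $j=0$ and $\E[b\mid y]=\theta y$. Then
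$h_\sigma$ is non-discriminatory and $\E h_\sigma Y=\theta$. On success, \eqref{eq:fair} gives
$|g_1-g_2|\le2\alpha/p=4\eps$, and so
\[
\theta v_2=g_2\ge\E fY-4\eps\ge\theta-6\eps=\theta/2 .
\]
Replacing $b$ by a fair coin in group $2$ now has divergence at most $np\theta^2=72n\alpha\eps$. As
before, $n\ge cd/(\alpha\eps)$.

\paragraph{A bounded number of groups.}
If $k$ is below an absolute constant, the last two terms of $R$ are $O(1/\alpha^2)$. Take two equal groups
with $j=0$. Let $\E[b\mid y]=y/2$ in group $1$ and $\E[b\mid y]=y/2+40\alpha\beta$ in group $2$, where
$\beta\in\{0,1\}$. Suppose that $f$ succeeds for $\beta=0$. Then $\E fY\ge1/2-2\eps$, and
\eqref{eq:fair} gives $\phi_{20}=2g_2\ge1/2$ and $|m_{+1}-m_{+2}|\le8\alpha$. Passing to $\beta=1$ raises
$m_{+2}$ by at least $20\alpha$, so $f$ violates \eqref{eq:fair} there. The two laws of the sample must
therefore have total variation distance at least $1/2$. Their divergence is $O(n\alpha^2)$, so
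$n\ge c/\alpha^2$ by Pinsker's inequality.

\paragraph{Many groups: the instances.}
Now let $k$ exceed a large constant. Put $D=\min(\lfloor d/2\rfloor-1,k)$, which is at least
$\bar d/3$, and $\tau=6400\alpha$. Define a reference law $Q$ for $(y,j,b)$ as follows. The label $y$ is
uniform. With probability $1/2$, $j=0$ and $\E[b\mid y]=y/2$. Otherwise $(j,b)$ is uniform on
$[D]\times\{\pm1\}$. Let
\[
\psi_\sigma(y,j,b)=\begin{cases}\frac43\,(b-y/2)&j=0,\\ -\sigma_jb&j\ge1.\end{cases}
\]
Then $|\psi_\sigma|\le2$, $\E_Q[\psi_\sigma\mid y]=0$ and $\E_Q\psi_\sigma^2=7/6$. Put $\kappa=7\tau^2/6$.
A group with bias $\beta_a\in\{0,\pm1\}$ has law $(1+\tau\beta_a\psi_\sigma)Q$. Writing $m^0_{ya}$ for the
value of $m_{ya}$ under $Q$, a direct calculation gives
\begin{equation}\label{eq:rates}
m_{ya}=m^0_{ya}+\tfrac12\tau\beta_a(\phi_{a0}-v_a),\qquad g_a=\tfrac14\phi_{a0}.
\end{equation}
For $h_\sigma$ we have $m^0_{ya}=y/4$ and $\phi_{a0}=v_a=1$. So $h_\sigma$ is non-discriminatory whatever the
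biases and group sizes, and $\E h_\sigma Y=1/4$.

The group sizes follow the decoy construction from closeness testing \cite{batu,chan,dk}. Let $N=800n$ and
$\nu=N/k$. We take either $\rho=0$, or $\rho=\nu$ when $\nu\le1/2$. Independently, each group is a
\emph{decoy} with probability $\rho$. A decoy has weight $\lambda_a=1$ and bias $0$. Any other group has
weight $\lambda_a=\nu$ and a uniform bias in $\{\pm1\}$. Let $B$ be the set of non-decoys, and set
$\Lambda=\sum_a\lambda_a$ and $P_a=\lambda_a/\Lambda$.

Draw a Poisson$(\lambda_a)$ number of examples from each group, shuffle them, and run the learner on the
first $n$. If there are fewer than $n$, set $f=0$. Given the instance and the total number of examples,
they are i.i.d. Call the instance \emph{good} if $|B|\ge k/4$ and $\Lambda\le40N$. As $\E\Lambda\le2N$, this
has probability at least $0.95-e^{-k/8}$. A good instance has $\Lambda\ge200n$, so by Chebyshev's inequality
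it yields at least $n$ examples with probability at least $0.98$. Hence
\begin{equation}\label{eq:success}
\bP(\text{the instance is good and $f$ satisfies \eqref{eq:goal}})>0.6 .
\end{equation}

\paragraph{Many groups: what success requires.}
On the event in \eqref{eq:success}, $P_a\ge1/(40k)$ for $a\in B$, and $g\ge1/4-2\eps-2\alpha$. From
\eqref{eq:fair} and \eqref{eq:rates}, for small $\alpha$ and $\eps$,
\[
\sum_{a\in B}\phi_{a0}\ge4g|B|-320\alpha k\ge\frac k5,\qquad\qquad\sum_{a\in B}|m_{+a}-t_+|\le160\alpha k .
\]
Let $u_a$ be $2(t_+-m^0_{+a})/\tau$ clipped to $[-2,2]$. As $\beta_a(\phi_{a0}-v_a)\in[-2,2]$, clipping does not
increase the distance to it. So \eqref{eq:rates} gives
\[
\sum_{a\in B}\bigl|u_a-\beta_a(\phi_{a0}-v_a)\bigr|\le\frac{320\alpha k}\tau=\frac k{20},
\qquad\text{and hence}\qquad\sum_a\beta_au_a+\sum_a|v_a|\ge\frac{3k}{20}.
\]
Sort the groups by $m^0_{+a}$, breaking ties by index. This order depends only on $f$. Let $S$ be the
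largest absolute partial sum of the $\beta_a$ in this order. The $u_a$ are monotone in the order and lie in
$[-2,2]$, so summation by parts gives $\sum_a\beta_au_a\le6S$. Therefore one of the events
\[
E_1=\{S\ge k/60\},\qquad\qquad E_2=\Bigl\{\frac1k\sum_a|v_a|\ge\frac1{20}\Bigr\}
\]
occurs, and $\bP(E_1)+\bP(E_2)>0.6$.

\paragraph{Many groups: the signs.}
Compare with the \emph{reference experiment}, in which the instance and the counts are drawn as before
but all examples come from $Q$. The divergence between the joint laws of instance and data is at most
$N\kappa$. In the reference experiment, $f$ is independent of the signs $\beta_a$ given $B$. Hoeffding's
maximal inequality bounds the probability of $E_1$ there by $2e^{-k/7200}$. By \eqref{eq:fano}, for large $k$,
\begin{equation}\label{eq:E1}
\bP(E_1)\le1/4\qquad\text{whenever }N\kappa\le ck .
\end{equation}

\paragraph{Many groups: the hidden combination.}
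In the reference experiment $f$ is also independent of $\sigma$. Given $f$, the average in $E_2$ has mean at
most $D^{-1/2}\le1/40$, and it changes by at most $2/D$ when one $\sigma_j$ is flipped. By McDiarmid's
inequality, $E_2$ has probability at most $e^{-D/3200}$ there.

The event $E_2$ depends only on $\sigma$ and $f$, so we may integrate out the biases and the decoy set.
Given $\sigma$, the data of different groups are then independent and identically distributed. Let $\chi^2$
be the chi-square divergence of one group's data from its reference law. By \eqref{eq:fano}, for large $D$,
\begin{equation}\label{eq:E2}
\bP(E_2)\le1/4\qquad\text{whenever }k\chi^2\le cD .
\end{equation}
The number of examples in a group has the same law in both experiments. For $m$ examples from a
non-decoy, the chi-square divergence from $Q^m$ is
\[
\omega_m=\E_{\beta,\beta'}(1+\beta\beta'\kappa)^m-1=\tfrac12\bigl((1+\kappa)^m+(1-\kappa)^m\bigr)-1,
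\qquad\text{and}\qquad\sum_m\frac{z^m}{m!}\,\omega_m=e^z(\cosh\kappa z-1).
\]

Take first $\rho=0$. Then $\chi^2=\cosh(\nu\kappa)-1\le\nu^2\kappa^2$, provided that $\nu\kappa\le1$. Suppose
that $n\le c'\sqrt{kD}/\alpha^2$ for a small constant $c'$. Since $D\le k$, the conditions in \eqref{eq:E1} and
\eqref{eq:E2} both hold, a contradiction. So $n\ge c'\sqrt{kD}/\alpha^2$.

Take next $\rho=\nu\le1/2$. Let $p_m\le\nu^m/m!$ be the probability that a group is a non-decoy with $m$
examples. Let $q_m\ge\nu e^{-1}/m!$ be the total probability of $m$ examples. Given $m$, the data are a mixture
of the non-decoy law, with weight $p_m/q_m$, and of $Q^m$. Therefore
\[
\chi^2=\sum_mq_m\Bigl(\frac{p_m}{q_m}\Bigr)^2\omega_m\le\frac e\nu\sum_m\frac{\nu^{2m}}{m!}\,\omega_m
=\frac e\nu\,e^{\nu^2}\bigl(\cosh(\kappa\nu^2)-1\bigr)\le4\kappa^2\nu^3 .
\]
So $k\chi^2\le4\kappa^2N^3/k^2$. If $n\le c'\min(k,\,k^{2/3}D^{1/3}\alpha^{-4/3})$, then $\nu\le1/2$ and the
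conditions in \eqref{eq:E1} and \eqref{eq:E2} hold, again a contradiction. This proves the last term of $R$
when $k^{2/3}D^{1/3}\alpha^{-4/3}\le k$. Otherwise $D/(k\alpha^4)>1$, so
$k^{2/3}D^{1/3}\alpha^{-4/3}\le\sqrt{kD}/\alpha^2$, and the previous bound applies. \qed

\section{Deferred Proofs from Sections~\ref{sec:posthoc} and~\ref{sec:oracle}}

\subsection{Proof of Lemma~\ref{lem:mix}}\label{app:mix}

We prove the lemma separately for the two arguments of the minimum in $\zeta_\mix$, using the notation of
Appendix~\ref{app:detect}. Every member of $\cF$ is a convex combination of members of $\cH\times[0,1]^2$.

\paragraph{The bound $s+\sqrt{sn}$.}
Fix $F$ and $G$. A cell with $m\ge2$ examples contributes $mU$ to $Z(F,G)$, where $U\in[-1,1]$ is the average
of $r_i(F)r_j(G)$ over its ordered pairs. After one more example is added, it contributes $(m-1)U+2U'$, where
$U'$ is the average over the new ordered pairs. So adding an example changes $Z(F,G)$ by at most $3$, and the
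same is clearly true when $m\le1$. Replacing an example changes it by at most $6$.

McDiarmid's inequality, a union bound over $\cF_0\times\cF_0$, and \eqref{eq:net} now give
\[
|Z(F,G)-V(F,G)|\le C(s+\sqrt{sn})
\]
for all $F,G\in\cH\times[0,1]^2$. By bilinearity the same holds on $\cF$. Both claims follow, because
$V(F)\ge0$ and $V(F,F^*)=0$.

\paragraph{The bound $s+k\ell$.}
Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant on each cell.
Consider a cell with $m\ge2$ examples, in which $r(F)$ and $r(G)$ have sums $S$ and $S'$. It contributes
$SS'/m$ to $r(F)^T\Pi r(G)$, and $(SS'-\sum_ir_i(F)r_i(G))/(m-1)$ to $Z(F,G)$. These differ by at most
$2m/(m-1)\le4$. For a cell with one example the difference is at most $1$. Thus
\begin{equation}\label{eq:proj}
\bigl|Z(F,G)-r(F)^T\Pi\,r(G)\bigr|\le8k .
\end{equation}

By Chernoff's bound, $nP_c/2-C\ell\le N_c\le2nP_c+C\ell$ for all cells. The rank of $\Pi$ is at most $2k$, so
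(F1) and a union bound give $\|\Pi\xi(F_0)\|_2^2\le C(k+s)$ on $\cF_0$. These events and the one in (F4) hold
together with probability at least $1-\delta$. If $F=(h,t)$ has neighbor $F_0=(h_0,t')$, then
\[
\|\xi(F)-\xi(F_0)\|_2^2\le Cs+2\sum_cN_c\,|\gamma_c(h)-\gamma_c(h_0)|\le C(s+k\ell).
\]
As $\xi$ is linear in $F$, convexity gives $\|\Pi\xi(F)\|_2^2\le C(s+k\ell)$ on all of $\cF$.

Now $\mu=\Pi r-\Pi\xi$. By \eqref{eq:w} and \eqref{eq:proj},
\[
V(F)\le\sum_cnP_c\Delta_c^2\le2\|\mu\|_2^2+Ck\ell\le4\|\Pi r\|_2^2+C(s+k\ell)\le4Z(F)+C(s+k\ell).
\]
Finally, $r(F^*)=\xi(F^*)$, so
\[
Z(F,F^*)\le\tfrac12\|\Pi r(F)\|_2^2+\tfrac12\|\Pi\xi(F^*)\|_2^2+8k\le\tfrac12Z(F)+C(s+k\ell).
\]
This proves both claims. \qed

\subsection{Proof of Proposition~\ref{prop:posthoc} and of the converse in Theorem~\ref{thm:oracle}}\label{app:variants}

Both proofs use the many-group instances of Appendix~\ref{app:lower} with $\rho=0$, so that the groups have
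equal sizes. If every $v_a$ is zero, then $E_2$ cannot occur. In that case \eqref{eq:success} and
\eqref{eq:E1} force $N\kappa>ck$, that is, $n\ge c'k/\alpha^2$. This part of the argument does not need $D$ to
be large.

\paragraph{Proposition~\ref{prop:posthoc}.}
Take $D=1$, fix $\sigma_1=1$, and let $\cH=\{h_\sigma\}$. In every instance, the classifier that predicts $b$ when
$j=0$ and $+1$ when $j=1$ is Bayes optimal. Every predictor derived from it has $v_a=\phi_{a1}=0$. \qed

\paragraph{The converse in Theorem~\ref{thm:oracle}.}
We have $R_\mix\le R+\min(k/\alpha^2,d/\alpha^4)$. Competing with $\conv(\cH)$ is at least as hard as competing
with $\cH$. By Theorem~\ref{thm:lower}, it therefore suffices to give a class that needs
$c\min(k/\alpha^2,d/\alpha^4)/\log(1/\alpha)$ examples, and we may assume that $k$ is large.

Let $m$ be the power of two with $1/(2\tau^2)<m\le1/\tau^2$, and let $T=\lfloor d/\log_2(2m)\rfloor\ge1$. The
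domain consists of the points $(0,\pm1)$ and of the integers $1,\dots,Tm$, divided into $T$ blocks of length $m$.
A hypothesis equals $b$ at $(0,b)$. On each block it equals plus or minus a row of the $m\times m$ Hadamard
matrix, chosen freely for that block. There are $(2m)^T$ hypotheses, so the VC dimension is at most $d$.

Use $k'=\min(k,Tm)$ equal groups. With probability $1/2$, an example from group $a$ has feature $(0,b)$ with
$\E[b\mid y]=y/2+\tau\beta_a$, exactly as before. Otherwise its feature is the integer $a$. On each block, the
vector $-\tau\beta$, padded with zeros, has Hadamard coefficients of $\ell_2$ norm at most $\tau$, and hence of
$\ell_1$ norm at most $\tau\sqrt m\le1$. So some $f^*\in\conv(\cH)$ takes the value $-\tau\beta_a$ at each integer
$a\le k'$. This mixture has $m_{ya}=y/4$ in every group. It is non-discriminatory, and $\E f^*Y=1/4$.

For every predictor, \eqref{eq:rates} holds with $v_a=0$, and the divergence of one example from the unbiased
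law is at most $\kappa$. Therefore $n\ge ck'/\alpha^2$. Since $Tm\ge cd/(\alpha^2\log(1/\alpha))$, the claim
follows. \qed

\end{document}
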